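# Exact limits of robustness and efficiency for modal regression in partially linear varying coefficient models with symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Modal regression resists outliers and, with a suitable bandwidth, can match least squares whatever the error law. We determine how far these two properties can be had together for the linear part of a partially linear varying coefficient model. The covariates are bounded, the regular errors are conditionally symmetric with bounded variance, and outlying responses occur at a root mean square rate of order $n^{-1/2}$. We find the exact asymptotic minimax length of fixed-length equal-tailed confidence intervals, over all estimators. An undersmoothed $B$-spline modal estimator with a new kernel attains this length, also under heteroscedasticity. The Gaussian kernel with its best fixed bandwidth is never optimal. Its intervals are at most 10 % longer than the optimum, and more than 8 % longer at some contamination level. We also obtain the exact detection boundary for one linear coefficient, and the exact trade-off between gross-error sensitivity and worst-case efficiency relative to least squares.

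**Keywords** Partially linear varying coefficient model · Modal regression · $B$-spline · Minimax lower bound · Optimal kernel · Robustness · Efficiency

## 1 Introduction

The semiparametric partially linear varying coefficient model (SPLVCM) links a response $Y$ to covariates $V=(\mathbf X,\mathbf Z,U)\in\mathbb R^p\times\mathbb R^d\times[0,1]$ through

$$Y=\mathbf X^T\boldsymbol\alpha(U)+\mathbf Z^T\boldsymbol\beta+\varepsilon. \tag{1}$$

Least-squares methods for (1) were developed by Fan and Huang (2005) and Zhao and Xue (2009), among others. Kai et al. (2011) gave a robust alternative based on composite quantile regression.

Building on Yao et al. (2012), Zhao et al. (2014) combined modal regression with $B$-splines and variable selection. Their Remark 2 states that the best bandwidth is asymptotically no worse than least squares for any error law. They use the Gaussian kernel and regard this choice as unimportant. Yamasaki and Tanaka (2020) later optimized the kernel for vanishing bandwidths. Chacón and Fernández Serrano (2024) tuned its shape to reduce the variance at a given symmetric law.

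Robustness and efficiency compete here. At normal errors, the variance of least squares is reached only as the bandwidth tends to infinity, and the protection against outliers then disappears. We therefore ask how much protection any method can give while staying close to least squares at every symmetric error law.

Earlier work answers two parts of this question. At a *specified* model, optimal compromises were found by Huber (1968), Hampel (1974), Rieder (1980, 1994) and Bickel (1984). Recent trade-offs for other notions of robustness are due to Jaffe et al. (2026) and Roy et al. (2026). For *specified* estimators, worst-case efficiencies relative to least squares were found by Hodges and Lehmann (1956), Chernoff and Savage (1958) and Bickel and Lehmann (1975). Kai et al. (2011) carried the Hodges–Lehmann constant $108/125$ over to SPLVCM.

The closest variational problems minimize Fisher information under a variance constraint (Shevlyakov and Vilchevski 2002; Bercher and Vignat 2009). They lead to parabolic cylinder functions, as ours does, but involve no bias from outliers. Van Parys and Zwart (2026) match M-estimators with two-point bounds for fixed-margin estimation of a mean over moment classes. To our knowledge, the joint optimum over estimators, symmetric error laws and outliers has not been determined, even for a location parameter.

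In this paper we determine it, for bounded covariates and outliers in the response. Accuracy is measured by the length of a confidence interval, in units of the least-squares length without outliers. It depends on a single contamination index $\kappa$. The minimax value $L(\kappa)$ is given by a Riccati equation with a free boundary. As $\kappa\to0$, the cost of robustness $L(\kappa)-1$ is asymptotic to $\kappa\sqrt{2\log(1/\kappa)}$, whereas the best fixed Gaussian bandwidth costs order $\kappa^{2/3}$. Even so, that bandwidth is within a factor 1.1 of the optimum for every $\kappa$.

The paper is organized as follows. Section 2 describes the estimator and the criterion. Section 3 gives the lower bound, the optimal kernel and their consequences. Section 4 treats bandwidth selection and computation, and Sect. 5 bounds the possible gain over the Gaussian kernel. Section 6 discusses limitations. Conditions and proofs are in the Appendix.

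## 2 Robust estimation method

### 2.1 Modal regression

For a symmetric kernel density $\phi$, let $\phi_h(x)=h^{-1}\phi(x/h)$. Modal regression with fixed $h$ is M-estimation with score $\psi=-\phi_h'$. More generally, a *score* is an odd bounded function with a bounded continuous derivative.

For a symmetric error law $P$ with variance $\sigma^2\in(0,\infty)$, put $A=\mathrm E\psi'(\varepsilon)$, $G=\mathrm E\psi(\varepsilon)^2$ and

$$r(\psi,P)=\frac{G}{\sigma^2A^2},\qquad \gamma(\psi,P)=\frac{\|\psi\|_\infty}{\sigma A},\qquad J_\kappa(\psi,P)=\sqrt{r(\psi,P)}+\kappa\gamma(\psi,P). \tag{2}$$

All three are set to $\infty$ if $A\le0$. Here $r$ is the variance ratio in Eq. (10) of Zhao et al. (2014), and $\gamma$ is the gross-error sensitivity in units of $\sigma$. They do not change if $\psi$ is multiplied by a positive constant, or if $\psi$ and $P$ are rescaled together.

### 2.2 Estimation method for SPLVCM

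Let $(V_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(V,Y)$. For $\mu(V)=\mathbf X^T\boldsymbol\alpha(U)+\mathbf Z^T\boldsymbol\beta$, write $|\mu|_*=\sup_u|\boldsymbol\alpha(u)|+|\boldsymbol\beta|$. Let $\mathcal M_n$ consist of those $\mu$ whose coefficient functions are splines with $K$ interior knots.

A pilot $\tilde\mu$ minimizes $\sum_i\log\cosh\{Y_i-\mu(V_i)\}$ over $\mathcal M_n$. The modal estimator $\hat\mu$, with linear part $\hat{\boldsymbol\beta}$, maximizes

$$\sum_{i=1}^n\phi_h\{Y_i-\mu(V_i)\}\quad\text{over }\{\mu\in\mathcal M_n:|\mu-\tilde\mu|_*\le1/\log n\}. \tag{3}$$

The constraint serves only to single out the consistent local maximizer.

Fix $\mathbf c\ne0$. The target is $\theta=\mathbf c^T\boldsymbol\beta$, and $\hat\theta=\mathbf c^T\hat{\boldsymbol\beta}$. Define

$$\check{\mathbf Z}=\mathbf Z-\mathrm E(\mathbf Z\mathbf X^T|U)\,\mathrm E(\mathbf X\mathbf X^T|U)^{-1}\mathbf X,\qquad \Omega=\mathrm E\check{\mathbf Z}\check{\mathbf Z}^T,\qquad S=\mathbf c^T\Omega^{-1}\check{\mathbf Z}.$$

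We write $\|\cdot\|$ for the $L^2$ norm under the law of $V$. Then $\|S\|^2=\mathbf c^T\Omega^{-1}\mathbf c$, and the target belonging to $\mu$ is $\theta(\mu)=\mathrm E(S\mu)$.

### 2.3 Contamination and accuracy

Fix $\sigma,\eta>0$. The class $\mathcal P_n$ consists of all models (1) satisfying the smoothness condition (C3) in which $\varepsilon$, given $V$, has law

$$\{1-\delta(V)\}P_V+\delta(V)Q_V,\qquad 0\le\delta\le1,\quad \|\delta\|\le\eta/\sqrt n. \tag{4}$$

The regular law $P_V$ is symmetric about zero with variance at most $\sigma^2$. The outlier law $Q_V$ is arbitrary. Both may depend on $V$ in any measurable way. For a known $P_V$, such neighbourhoods are treated by Bickel (1984) and Rieder (1994). In the location model, (4) is Huber's gross-error model.

Fix $\varrho\in(0,1/2)$, let $z$ be the upper $\varrho$-quantile of $N(0,1)$, and put

$$\kappa=\eta/z,\qquad w_n=z\sigma\|S\|/\sqrt n.$$

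Thus $w_n$ is the usual least-squares half-length at error variance $\sigma^2$ without outliers. Following Huber (1968) and Rieder (1980), we control overshoot and undershoot separately. For an estimator sequence $T=(T_n)$, let $\ell(T)$ be the infimum of all $l>0$ such that

$$\limsup_{n\to\infty}\ \sup_{\mathcal P_n}\ \max\{\Pr(T_n-\theta>lw_n),\ \Pr(T_n-\theta<-lw_n)\}\le\varrho. \tag{5}$$

## 3 Minimax estimation and variable selection for SPLVCM

For $0<a<1$, let $g_a$ solve

$$2g'=g^2-x^2+2a,\qquad g(0)=0, \tag{6}$$

up to the first positive zero $x_a$ of $g'$, which exists by Lemma 1 in the Appendix. Put $b_a=g_a(x_a)$, and extend $g_a$ to an odd function on $\mathbb R$ by

$$g_a(x)=b_a\exp\{-x_a(x-x_a)^2/(2b_a)\},\qquad x>x_a. \tag{7}$$

Define the probability density

$$f_a(x)\propto\exp\Big\{-\int_0^xg_a\Big\}\mathbf 1\{|x|\le x_a\}.$$

On its support it is proportional to $e^{-x^2/2}\,{}_1F_1(\frac{1-a}4;\frac12;\frac{x^2}2)^2$. It is log-concave and jumps to zero at $\pm x_a$. Its variance, interior Fisher information and total jump are

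$$s_a^2=\int x^2f_a,\qquad I_a=\int g_a^2f_a,\qquad m_a=2f_a(x_a).$$

**Proposition 1** *For each $\kappa>0$, exactly one $a\in(0,1)$ satisfies $m_a/\sqrt{I_a}=\kappa$. With this $a$, define*

$$L(\kappa)=\frac1{s_a\sqrt{I_a}}. \tag{8}$$

*Then*

(i) $1+\sqrt3\kappa\le L(\kappa)\le4/3+\sqrt3\kappa$,

(ii) $L(\kappa)<\sqrt{125/108}\,(1+\sqrt3\kappa)$,

(iii) $L(\kappa)-1\sim\kappa\sqrt{2\log(1/\kappa)}$ *as $\kappa\to0$.*

The right side of (ii) is the guarantee that the Hodges–Lehmann bound gives for Wilcoxon scores. The next theorem identifies $L(\kappa)$ as a limit for all methods.

**Theorem 1** *Suppose that (C1)–(C3) in the Appendix hold. Every estimator sequence satisfies $\ell(T)\ge L(\kappa)$. This remains true if $P_V$ is known to be $f_a$, rescaled to variance $\sigma^2$, for every $V$.*

With the same $a$, put $\psi_\kappa(x)=g_a(s_ax)$ and define the kernel density

$$\phi^\kappa(x)\propto\int_{|x|}^\infty\psi_\kappa(y)\,dy. \tag{9}$$

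It is symmetric, unimodal and three times continuously differentiable.

**Theorem 2** *Suppose that (C1)–(C4) hold. The estimator (3) with kernel $\phi^\kappa$ and bandwidth $h=\sigma$ satisfies $\ell(\hat\theta)=L(\kappa)$.*

*Remark 1* The lower bound uses one log-concave law that does not depend on $V$. The minimax value is therefore the same for homoscedastic log-concave symmetric errors as for the whole class (4). If $\mathbf X$ and $\mathbf Z$ are taken to be the active covariates, Theorem 1 also bounds an oracle that knows which variables matter.

For variable selection take $\theta=\beta_k$, and consider rules that report a sign in $\{-1,0,1\}$. Call a rule *$l$-successful* if the following hold uniformly over $\mathcal P_n$. When $\beta_k=0$, each nonzero sign has probability at most $\varrho+o(1)$. When $|\beta_k|\ge2lw_n$, the correct sign has probability at least $1-\varrho-o(1)$.

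**Corollary 1** *Under (C1)–(C4), an $l$-successful rule exists if $l>L(\kappa)$, and none exists if $0<l<L(\kappa)$.*

We now return to the variance ratio. For a sensitivity budget $\Gamma>0$, define

$$r^*(\Gamma)=\sup_P\ \inf\{r(\psi,P):\gamma(\psi,P)\le\Gamma\},$$

with $\inf\emptyset=\infty$. The supremum is over symmetric laws of unit variance, and the score may depend on $P$.

**Theorem 3** *If $\Gamma<\sqrt3$, then $r^*(\Gamma)=\infty$. If $\Gamma>\sqrt3$, then*

$$\sqrt{r^*(\Gamma)}=\sup_{\kappa>0}\{L(\kappa)-\kappa\Gamma\}\le4/3, \tag{10}$$

*and the kernels (9) suffice to attain this value. As $\Gamma\to\infty$,*

$$r^*(\Gamma)-1=\exp\{-(1+o(1))\Gamma^2/2\}.$$

*Remark 2* No finite budget allows $r\le1$ at every law, as is already clear at the normal law. Theorem 3 gives the exact shortfall over all symmetric laws and shows that it is exponentially small in $\Gamma^2$.

## 4 Bandwidth selection and estimation algorithm

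### 4.1 Optimal bandwidth for the Gaussian kernel

For the Gaussian kernel and $h\le\sigma$, errors equal to $\pm\sigma$ give $\mathrm E\phi_h''(\varepsilon)\ge0$. This violates condition (C6) of Zhao et al. (2014), so over the full class we take $h>\sigma$. For $0<t<1$, let

$$c_0(t)=\frac1{1-t},\qquad c_1(t)=\frac{e^{(t-1)/2}}{\sqrt t\,(1-t)},\qquad L_G(\kappa)=\min_{0<t<1}\{c_0(t)+\kappa c_1(t)\}.$$

**Theorem 4** *Suppose that (C1)–(C4) hold. Use the Gaussian kernel with a fixed nonrandom bandwidth $h$, and put $t=\sigma^2/h^2$.*

(i) *If $h>\sigma$, then $\ell(\hat\theta)=c_0(t)+\kappa c_1(t)$. Moreover $L_G(\kappa)>L(\kappa)$ for all $\kappa>0$, and $L_G(\kappa)-1\sim3\{\kappa^2/(4e)\}^{1/3}$ as $\kappa\to0$.*

(ii) *Even if $P_V$ is known to be uniform with variance $\sigma^2$, every $h>0$ gives $\ell(\hat\theta)\ge1+3\{3\kappa^2/(20e)\}^{1/3}$.*

(iii) *Let $r_G^*$ be defined like $r^*$, but with Gaussian kernels only. Then $r_G^*(\Gamma)-1\sim2/(e\Gamma^2)$ as $\Gamma\to\infty$.*

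### 4.2 Bandwidth selection in practice

Theorem 2 uses $\sigma$, and outliers can make the sample variance arbitrarily large. When $P_V$ does not depend on $V$, a modification of the selector of Zhao et al. (2014) avoids this difficulty.

Set aside $n'=o(n)$ observations with $K^3=o(n')$. Compute the pilot from them. Let $\hat F(h)$ and $\hat G(h)$ be the averages of $\phi_h''$ and $(\phi_h')^2$ over their residuals, where $\phi=\phi^\kappa$. Given $0<\sigma_1<\sigma_2$, choose

$$\hat h\in\mathop{\rm argmax}_{\sigma_1\le h\le\sigma_2}\ \frac{-\hat F(h)}{\hat G(h)^{1/2}+\kappa\|\phi_h'\|_\infty}. \tag{11}$$

Then compute (3), including its pilot, from the remaining observations.

**Theorem 5** *Suppose that (C1)–(C4) hold. Consider all models (4) in which $P_V$ is one unknown symmetric law with unknown standard deviation $\sigma\in[\sigma_1,\sigma_2]$, and define $w_n$ using this $\sigma$. The estimator based on (11) satisfies (5) over these models for every $l>L(\kappa)$.*

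### 4.3 Algorithm

By Lemma 1, $\psi_\kappa(x)/x$ decreases on $(0,\infty)$. Hence $y\mapsto\phi^\kappa(\sqrt y)$ is convex and lies above its tangents. Given current residuals $e_i$, a least-squares step over the set in (3) with weights $\psi_\kappa(e_i/h)/e_i$ therefore cannot decrease the criterion. This is the standard minorization argument (see Yamasaki and Tanaka 2020). In the modal EM iteration, only the weights need to be changed.

## 5 Numerical properties

Although the costs of robustness in Proposition 1 and Theorem 4 have different orders, the total lengths are close.

**Theorem 6** *We have*

$$1.08<\sup_{\kappa>0}\frac{L_G(\kappa)}{L(\kappa)}\le1.1.$$

Lengths are proportional to $n^{-1/2}$. Under criterion (5), the best fixed Gaussian bandwidth thus needs asymptotically at most 21 % more observations than any other method with the same $\kappa$. For some $\kappa$ it needs over 16 % more than the kernel (9). The upper bound reduces to the five evaluations in Table 1, whose function $D_t$ is defined in (20).

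**Table 1** Values used in the proof of Theorem 6, rounded upward

| $t$ | $c_0(t)$ | $c_1(t)^2$ | Range of $y$ | $D_t$ at left end | $D_t$ at right end |
|---|---|---|---|---|---|
| $1/5$ | $5/4$ | 3.5104 | $[0,1.5]$ | 1.171 | 1.182 |
| $1/7$ | $7/6$ | 4.0434 | $[1.5,3]$ | 1.200 | 1.184 |
| $1/11$ | $11/10$ | 5.3625 | $[3,\infty)$ | 1.187 | – |

## 6 Concluding remarks

For symmetric errors and the contamination (4), modal regression with the kernel (9) is asymptotically minimax among all estimators under criterion (5). The Gaussian kernel is within 10 % of this limit. The kernel matters more if efficiency must be very close to that of least squares: the loss then decays exponentially in the sensitivity budget for (9), but only polynomially for the Gaussian kernel.

The results have several restrictions. They concern the linear part, with fixed dimensions, a specified $\eta$ and undersmoothed splines. They do not cover outlying covariates or asymmetric regular errors. The exact bound over all estimators is for (5), and we do not claim it for squared error. The negative statements about the Gaussian kernel concern nonrandom bandwidths. We have not examined finite-sample performance.

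## 7 Appendix

The law of $V$ does not depend on $n$, and $C$ denotes a constant that may change from line to line. We use the following conditions.

(C1) The density of $U$ is bounded away from zero and infinity on $[0,1]$.

(C2) The vector $\mathbf D=(\mathbf X^T,\mathbf Z^T)^T$ is bounded, and $\mathrm E(\mathbf D\mathbf D^T|U=u)$ is continuous and positive definite on $[0,1]$.

(C3) For a fixed integer $\nu\ge2$ and a fixed $C_0>0$, each $\alpha_j$ has $\nu$ continuous derivatives and $\|\alpha_j^{(\nu)}\|_\infty\le C_0$.

(C4) The splines have fixed degree at least $\nu-1$ and bounded mesh ratio. Moreover $nK^{-2\nu}\to0$ and $K^3/n\to0$.

*Remark 3* These conditions have three consequences. First, $S$ is bounded and has continuous coefficient functions. Second, the true function $\mu_0$ has an approximant $\mu_n\in\mathcal M_n$ with the same $\boldsymbol\beta$ and $|\mu_n-\mu_0|_*\le CK^{-\nu}=o(n^{-1/2})$ (Schumaker 1981, Corollary 6.21). Third, $|\mu|_*\le C\sqrt K\|\mu\|$ on $\mathcal M_n$. The last fact follows from (C1), (C2) and the equivalence of norms for polynomials on each knot interval.

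The use of the expression $g^2-2g'$ in the next lemma goes back to Huber (1964). We omit the subscript $a$ from $g,f,b,s,I,m$ when no confusion can arise.

**Lemma 1** *The point $x_a$ exists, is continuous in $a$, and satisfies $x_a^2\le2a/(1-a^2)$. On $[0,x_a]$, the function $g$ is concave, $0\le g'\le a$ and $x-\sqrt2\le g\le x$. The extension (7) is twice continuously differentiable. For every random variable $\xi$ with $\mathrm E\xi^2\le s^2$,*

$$2\mathrm Eg'(\xi)\ge\mathrm Eg(\xi)^2+I+2bm. \tag{12}$$

*Proof* Differentiating (6) gives $g''=gg'-x$, and $g'(0)=a$. As long as $0<g'<1$, we have $0<g<x$ and so $g''<0$. Hence $g'\le a$ and $g''\le-(1-a^2)x$ until $g'$ vanishes. This proves the existence of $x_a$ and its bound. Since $g''(x_a)=-x_a\ne0$, the zero is simple and depends continuously on $a$. The same identity shows that (7) matches two derivatives at $x_a$. From $g'\ge0$ we get $g^2\ge x^2-2$, and hence $g\ge x-\sqrt2$.

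For $x>x_a$, we have $g^2\le b^2=x_a^2-2a$ and $-2g'\le2x_a(x-x_a)\le x^2-x_a^2$. Therefore

$$g^2-2g'\le x^2-2a\quad\text{on }\mathbb R, \tag{13}$$

with equality on $[-x_a,x_a]$. On that interval $f'=-gf$. Integration by parts, followed by integration of (6) against $f$, gives

$$\int g'f=I+bm,\qquad 2a-s^2=I+2bm. \tag{14}$$

Taking expectations in (13) and using (14) proves (12). □

**Lemma 2** *Let $f$ be any even density that is positive and continuously differentiable on $[-k,k]$ and zero elsewhere. Put $s^2=\int x^2f$, $I=\int_{-k}^kf'^2/f$ and $m=2f(k)$. Every odd bounded Lipschitz function $\psi$ satisfies*

$$J_\kappa(\psi,f)\ge\min\Big\{\frac1{s\sqrt I},\ \frac\kappa{sm}\Big\}.$$

*If $\kappa=m/\sqrt I$, equality requires $\psi$ to be proportional to $f'/f$ on $[-k,k]$.*

*Proof* Integration by parts and the Cauchy–Schwarz inequality give

$$A=m\psi(k)-\int_{-k}^k\psi f'\le m\|\psi\|_\infty+\sqrt{GI}\le\max\{\sqrt I,m/\kappa\}\,(\sqrt G+\kappa\|\psi\|_\infty).$$

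The last assertion is the equality case of Cauchy–Schwarz. □

### Proof of Proposition 1

Write $\kappa_a=m/\sqrt I$ and $L_a=1/(s\sqrt I)$. Both are continuous in $a$. As $a\to0$, we have $x_a\to0$, $I\le x_a^2$ and $m\ge e^{-x_a^2/2}/x_a$. Thus $\kappa_a\to\infty$.

For $a=1$ the solution of (6) is $g(x)=x$. By continuous dependence, $x_a\to\infty$ as $a\to1$. The bounds on $g$ in Lemma 1 then give the first inequality below, and Cauchy–Schwarz gives the second:

$$m\le C\exp(-x_a^2/2+\sqrt2x_a),\qquad s\sqrt I\ge\int xgf=1-x_am. \tag{15}$$

Since $s^2<2$ by (14), it follows that $\kappa_a\to0$. So $\kappa_a$ takes every positive value.

Let $P_a$ be $f_a$ rescaled to unit variance, and put $\psi^a(x)=g_a(s_ax)$. Apply $G+I\ge2\sqrt{GI}$ in (12), and use Lemma 2. For every symmetric unit-variance $P$ and every odd bounded Lipschitz $\psi$, we obtain the saddle-point inequalities

$$J_{\kappa_a}(\psi^a,P)\le L_a\le J_{\kappa_a}(\psi,P_a). \tag{16}$$

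Suppose that $\kappa_a=\kappa_{a'}$. Then $L_a\le J_{\kappa_a}(\psi^{a'},P_a)\le L_{a'}$, and by symmetry equality holds. By Lemma 2, $\psi^{a'}$ and $\psi^a$ are proportional near zero. Now

$$\iota(\psi)=\psi'(0)\psi^{(5)}(0)/\psi'''(0)^2$$

is unchanged by rescaling the argument or the value of $\psi$. From $g''=gg'-x$ we find $g'''(0)=a^2-1$ and $g^{(5)}(0)=4a(a^2-1)$. Hence $\iota(\psi^a)=-4a^2/(1-a^2)$, which forces $a=a'$. In particular, $a\mapsto\kappa_a$ is a decreasing homeomorphism from $(0,1)$ onto $(0,\infty)$.

*Lower bounds.* Apply Lemma 2 to the standard normal law conditioned on $[-k,k]$. Put $y=k^2$ and

$$M(y)=\sum_{j\ge0}\frac{y^j}{1\cdot3\cdots(2j+1)},\qquad q(y)=\frac{M(y)-1}{yM(y)},\qquad q(0)=\frac13.$$

Since $\int_0^ke^{-x^2/2}dx=ke^{-y/2}M(y)$, this law has $m=1/(kM)$ and $I=s^2=1-1/M=yq$. The ratio $m/s$ is continuous in $k$ and has limits $\infty$ and $0$, so we can choose $k$ with $m/s=\kappa$. Lemma 2 and the left side of (16) yield

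$$\kappa=\frac{\sqrt q}{M-1},\qquad L(\kappa)\ge\frac M{M-1}=1+\frac\kappa{\sqrt q}. \tag{17}$$

Here $q$ is the second moment of a symmetric unimodal density on $[-1,1]$, so $q\le1/3$. This gives the lower bound in (i). Also $1/\sqrt q\ge k$, and $k\sim\sqrt{2\log(1/\kappa)}$ as $\kappa\to0$. This gives the lower bound in (iii).

*Upper bounds.* We use the right side of (16). Take $\psi(x)=x-x^3/9$ on $[-\sqrt3,\sqrt3]$, continued by constants. Then $A\ge2/3$ and $\|\psi\|_\infty=2/\sqrt3$. Since $\psi^2$ is concave as a function of $x^2$, we have $G\le(8/9)^2$. This proves (i).

Next take $\psi=2H-1$, where $H$ is the distribution function of $P_a$. Then $G=1/3$, $\|\psi\|_\infty=1$ and $A=2\int H'^2$. Hodges and Lehmann (1956) showed that the square of any unit-variance density has integral at least $3/(5\sqrt5)$, with equality only for the continuous parabolic density. As $f_a$ has jumps, (ii) follows.

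Finally, (14) gives $I_a\le a<1$, so $m_a\le\kappa$. As $\kappa\to0$, (15) gives $x_a\le(1+o(1))\sqrt{2\log(1/m_a)}$ and

$$L(\kappa)\le(1-x_am_a)^{-1}\le1+(1+o(1))\kappa\sqrt{2\log(1/\kappa)}.\qquad\square$$

### Proof of Theorem 1

Rescale $Y$ so that $\sigma=s_a$, and fix $0<l<L(\kappa)$. Approximate the coefficient functions of $S$ by polynomials, leaving its $\mathbf Z$-coefficients unchanged. This gives $S^\circ$ with $\theta(S^\circ)=\|S\|^2$ and $l\|S^\circ\|<L(\kappa)\|S\|$. Put $\tau(V)=lw_nS^\circ(V)/\|S\|^2$. Then $\theta(\tau)=lw_n$, $\|\tau\|_\infty=O(n^{-1/2})$ and

$$\Delta:=\sqrt{nI}\,\|\tau\|=z\,\frac{l\|S^\circ\|}{L(\kappa)\|S\|}<z.$$

The regression functions $\mu_-=0$ and $\mu_+=2\tau$ satisfy (C3) for large $n$. Their targets are $0$ and $2lw_n$.

We use the outliers to hide the movement of the endpoints of $f$. Let $\bar f(x)=f(0)\exp(-\int_0^xg)$ on all of $\mathbb R$. Under $\Pr_\pm$, give $y=Y-\tau(V)$ the conditional density

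$$p_\pm(y|V)=\frac{\bar f(y\mp\tau)\,\mathbf 1\{|y|\le x_a+|\tau|\}}{1+R},\qquad R=\int_{x_a}^{x_a+2|\tau|}\bar f\le m|\tau|.$$

Both densities integrate to one, and $p_\pm\ge f(y\mp\tau)/(1+R)$. Thus $Y-\mu_\pm=y\mp\tau$ has the form (4), with regular density $f$ and $\delta=R/(1+R)$. Moreover

$$\sqrt n\|\delta\|\le m\sqrt n\|\tau\|=\kappa\Delta<\eta,$$

so both models belong to $\mathcal P_n$.

The two densities have the same support and normalizing constant. The log-likelihood ratio is therefore

$$\Lambda_n=\sum_{i=1}^n\int_{y_i-\tau_i}^{y_i+\tau_i}g=2\sum_{i=1}^n\tau_ig(y_i)+O(n^{-1/2}).$$

We have $\bar f(y\mp\tau)=\bar f(y)\{1\pm\tau g(y)\}+O(\tau^2)$, and the support is symmetric. Hence

$$\mathrm E_\pm\{g(y)|V\}=\pm\tau I+O(\tau^2),\qquad \mathrm E_\pm\{g(y)^2|V\}=I+O(|\tau|).$$

By the Lindeberg theorem, $\Lambda_n\to N(\pm2\Delta^2,4\Delta^2)$ in law under $\Pr_\pm$. For any events $E_n$, the Neyman–Pearson lemma now gives

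$$\liminf_n\{{\Pr}_-(E_n)+{\Pr}_+(E_n^c)\}\ge2\Pr\{N(0,1)>\Delta\}>2\varrho. \tag{18}$$

If $\ell(T)<l$, the events $E_n=\{T_n>lw_n\}$ contradict (18). □

### Proof of Theorem 2

We first derive an expansion along arbitrary sequences of models, which gives the uniformity required in (5).

**Lemma 3** *Assume (C1)–(C4). Take any sequence of models in $\mathcal P_n$, and scores $\psi$ with $\psi,\psi',\psi''$ uniformly bounded. Put $A(V)=\int\psi'dP_V$ and $G(V)=\int\psi^2dP_V$, and suppose that $A(V)\ge a_0>0$. Define $S_n\in\mathcal M_n$ by*

$$\mathrm E(AS_n\mu)=\mathrm E(S\mu)\quad\text{for all }\mu\in\mathcal M_n,$$

*and put $\omega_n^2=\mathrm E(GS_n^2)$. Let $\hat\theta$ come from (3), with $-\phi_h'$ a positive multiple of $\psi$. Then:*

(i) $|\tilde\mu-\mu_0|_*=o_p(1)$.

(ii) *Both tail probabilities in (5) are at most $\varrho+o(1)$ whenever*

$$l>\limsup_n\frac{\omega_n+\kappa\|\psi\|_\infty\|S_n\|}{\sigma\|S\|}.$$

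(iii) *If $\psi$ is fixed and attains its supremum, and $P_V$ is restricted to one fixed law $P$ of variance $\sigma^2$, then $\ell(\hat\theta)=J_\kappa(\psi,P)$.*

*Proof* Let $\mathbf W(V)$ be an orthonormal basis of $\mathcal M_n$. Its dimension is $O(K)$, and $|\mathbf W|\le C\sqrt K$ by Remark 3. Write $\mathbb E_n$ for sample averages, put $e=Y-\mu_n(V)$, and let $\rho'=\psi$. The function $\mathbf t\mapsto\mathbb E_n\rho(e-\mathbf W^T\mathbf t)$ has negative gradient $\boldsymbol\xi=\mathbb E_n\mathbf W\psi(e)$ at zero. Its Hessian is

$$H_n(\mathbf t)=\mathbb E_n\mathbf W\mathbf W^T\psi'(e-\mathbf W^T\mathbf t).$$

By the symmetry of $P_V$ and Bessel's inequality, $|\mathrm E\boldsymbol\xi|\le C(\|\delta\|+K^{-\nu})$. Also $\mathrm E|\boldsymbol\xi-\mathrm E\boldsymbol\xi|^2\le CK/n$. Hence $|\boldsymbol\xi|=O_p(\sqrt{K/n})$.

Put $H=\mathrm E(A\mathbf W\mathbf W^T)$, whose eigenvalues are at least $a_0$. We have $\mathrm E|\mathbf W|^4\le CK^2$, and $\mathrm E(\mu^2\delta)\le C\sqrt{K/n}\,\|\mu\|^2$ on $\mathcal M_n$. Consequently, uniformly in $\mathbf t$,

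$$\|H_n(\mathbf t)-H\|_{\rm op}\le O_p(K/\sqrt n)+\{C+o_p(1)\}|\mathbf W^T\mathbf t|_*.$$

With probability tending to one, the eigenvalues of $H_n(\mathbf t)$ therefore exceed $a_0/2$ on a ball $|\mathbf W^T\mathbf t|_*\le d_0$ of fixed radius. Comparing the value at zero with those on the sphere $|\mathbf t|=5|\boldsymbol\xi|/a_0$ gives a stationary point $\hat{\mathbf t}$ with

$$|\hat{\mathbf t}|=O_p(\sqrt{K/n}),\qquad |\mathbf W^T\hat{\mathbf t}|_*=O_p(K/\sqrt n).$$

This argument also applies to the pilot score $\tanh$, for which $A(V)\ge\frac34\operatorname{sech}^2(2\sigma)$. The pilot loss is convex, so its stationary point is $\tilde\mu$. This proves (i), with rate $K/\sqrt n$. With probability tending to one, the ball in (3) thus contains $\mu_n+\mathbf W^T\hat{\mathbf t}$ and lies in the region of strict convexity. On that event $\hat\mu=\mu_n+\mathbf W^T\hat{\mathbf t}$.

Integrating the Hessian from $0$ to $\hat{\mathbf t}$ gives $\hat{\mathbf t}=H^{-1}\boldsymbol\xi+O_p(K^{3/2}/n)$. Now $\hat\theta-\theta=\mathrm E(S\mathbf W)^T\hat{\mathbf t}$ and $S_n=\mathbf W^TH^{-1}\mathrm E(S\mathbf W)$. In particular $\|S_n\|\le\|S\|/a_0$. By (C4),

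$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^nS_n(V_i)\psi(\varepsilon_i)+o_p(1). \tag{19}$$

The terms of this normalized sum are bounded by $C\sqrt{K/n}$, and its variance is $\omega_n^2+o(1)$. Its mean is $\sqrt n\,\mathrm E(S_n\delta\int\psi\,dQ_V)$, which has absolute value at most $z\kappa\|\psi\|_\infty\|S_n\|$. Along any subsequence on which the mean and variance converge, the limit is normal, possibly degenerate. This proves (ii).

In (iii), $A$ and $G$ are constant, and $AS_n$ is the projection of $S$ on $\mathcal M_n$. Thus $S_n\to S/A$ in $L^2$, and (ii) gives $\ell(\hat\theta)\le J_\kappa(\psi,P)$. For the reverse inequality take $\delta=\eta|S|/(\sqrt n\|S\|)$. Let $Q_V$ be the point mass at $x^*\operatorname{sgn}S$, where $\psi(x^*)=\|\psi\|_\infty$. Then (19) has a normal limit with mean $\eta\|\psi\|_\infty\|S\|/A$ and variance $G\|S\|^2/A^2$, which proves equality. □

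To prove the theorem, take $\psi(x)=g(sx/\sigma)$. Applying (12) conditionally on $V$ gives

$$2(\sigma/s)A(V)\ge G(V)+I+2bm.$$

In particular $A(V)$ is bounded away from zero. Multiply by $S_n^2/2$, take expectations, and use $\mathrm E(AS_n^2)=\mathrm E(SS_n)\le\|S\|\|S_n\|$. This yields

$$\frac\sigma s\|S\|\|S_n\|\ge\frac{\omega_n^2+I\|S_n\|^2}2+bm\|S_n\|^2\ge\sqrt I\,\|S_n\|\,(\omega_n+\kappa b\|S_n\|).$$

Hence $\omega_n+\kappa b\|S_n\|\le\sigma\|S\|L(\kappa)$ for every model in $\mathcal P_n$. Lemma 3(ii) gives $\ell(\hat\theta)\le L(\kappa)$, and Theorem 1 gives equality. □

### Proof of Corollary 1

If $l>L(\kappa)$, report the sign of $\hat\beta_k$ when $|\hat\beta_k|>lw_n$, and zero otherwise. This rule is $l$-successful by Theorem 2. If $l<L(\kappa)$, apply (18) to the event that the reported sign is $1$. □

### Proof of Theorem 3

By the right side of (16), a score with $\gamma(\psi,P_a)\le\Gamma$ has $\sqrt{r(\psi,P_a)}\ge L(\kappa_a)-\kappa_a\Gamma$. So $\sqrt{r^*(\Gamma)}$ is at least the supremum in (10). By Proposition 1(i), that supremum is infinite for $\Gamma<\sqrt3$ and at most $4/3$ for $\Gamma>\sqrt3$.

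Now fix $P$ and $\Gamma>\sqrt3$. The function $\kappa\mapsto\gamma(\psi_\kappa,P)$ is continuous by dominated convergence. By (16) it is at most $L(\kappa)/\kappa$, which tends to $\sqrt3$ as $\kappa\to\infty$. It is at least $b_a/s_a$, which tends to infinity as $\kappa\to0$. Hence it equals $\Gamma$ for some $\kappa$. For that $\kappa$, (16) gives $\sqrt{r(\psi_\kappa,P)}\le L(\kappa)-\kappa\Gamma$. This proves (10).

Fix $\epsilon\in(0,1)$ and let $\Gamma$ be large. By Proposition 1(i) and (iii), $L(\kappa)-1-\kappa\Gamma$ can be positive only if $\kappa\le e^{-(1-\epsilon)\Gamma^2/2}$, and it is then at most $\kappa^{1-\epsilon}$. At $\kappa=e^{-(1+\epsilon)\Gamma^2/2}$ it is at least $\kappa$. Letting $\epsilon\to0$ proves the last assertion. □

### Proof of Theorem 4

Take $\psi(x)=xe^{-x^2/(2h^2)}$, so that $\|\psi\|_\infty=\sigma(et)^{-1/2}$. With $y=x^2/h^2$, we have $\psi'=(1-y)e^{-y/2}$ and $\psi^2=h^2ye^{-y}$.

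(i) The function $(1-y)e^{-y/2}$ is convex on $[0,5]$ and increasing thereafter. Its tangent at $t<1$ has negative slope, and so lies below it on $[0,\infty)$. Similarly, $ye^{-y}$ is concave on $[0,2]$ and decreasing thereafter. Its tangent at $t$ has positive slope and lies above it. Since $\int y\,dP_V\le t$,

$$A(V)\ge A_t:=(1-t)e^{-t/2},\qquad G(V)\le\sigma^2e^{-t}.$$

It follows that $\|S_n\|\le\|S\|/A_t$, and Lemma 3(ii) gives $\ell(\hat\theta)\le c_0(t)+\kappa c_1(t)$. Both displayed bounds are equalities for errors $\pm\sigma$, so Lemma 3(iii) gives the reverse inequality.

The minimum defining $L_G$ is attained. The corresponding score has $\iota(\psi)=5/3$, whereas $\iota(\psi^a)<0$. By the equality case of Lemma 2, and taking $\sigma=1$, we get $L_G(\kappa)\ge J_\kappa(\psi,P_a)>L(\kappa)$. Finally,

$$c_0(t)+\kappa c_1(t)-1\ge t+\kappa(et)^{-1/2}\ge3\{\kappa^2/(4e)\}^{1/3},$$

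with asymptotic equality at $t=\{\kappa^2/(4e)\}^{1/3}$ as $\kappa\to0$.

(ii) By Lemma 3(iii) it suffices to bound $J_\kappa$, and we may take $\sigma=1$. For the uniform law, $A=e^{-3t/2}$ and $\mathrm E\varepsilon^4=9/5$. Jensen's inequality under the probability measure $\varepsilon^2dP$ gives

$$r=\mathrm E\{\varepsilon^2e^{t(3-\varepsilon^2)}\}\ge e^{6t/5}.$$

Thus $J_\kappa\ge1+3t/5+\kappa(et)^{-1/2}$. Minimizing over $t>0$ gives the claim.

(iii) For large $\Gamma$, let $t_\Gamma$ be the smallest root of $c_1(t)=\Gamma$. By the bounds in (i), this bandwidth has $\gamma\le\Gamma$ and $r\le c_0(t_\Gamma)^2$ at every unit-variance symmetric law. At the two-point law, every bandwidth with $\gamma\le\Gamma$ has $t_\Gamma\le t<1$ and $r=c_0(t)^2$. Hence $r_G^*(\Gamma)=c_0(t_\Gamma)^2$. The result follows from $t_\Gamma\sim1/(e\Gamma^2)$. □

### Proof of Theorem 5

Let $P$ be the regular law and put $\psi_h(x)=\psi_\kappa(x/h)$. The functions $\psi_h'(x)$ and $\psi_h(x)^2$ are bounded and Lipschitz in $(x,h)\in\mathbb R\times[\sigma_1,\sigma_2]$. By Lemma 3(i), the pilot residuals differ uniformly from the errors by $o_p(1)$. The outlier probability tends to zero. Chebyshev's inequality on a finite net of bandwidths then shows that the ratio in (11) differs from

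$$\frac{\int\psi_h'\,dP}{(\int\psi_h^2\,dP)^{1/2}+\kappa b}$$

by $o_p(1)$, uniformly in $h$ and in the model. Here we use that the denominator is at least $\kappa b$.

Fix $L(\kappa)<l'<l$. By (16), the last display is at least $1/\{\sigma L(\kappa)\}$ at $h=\sigma$. So $J_\kappa(\psi_{\hat h},P)\le l'$ with probability tending to one. On this event, $\int\psi_{\hat h}'\,dP\ge\kappa b/(\sigma_2l')$.

Condition on the first subsample and apply Lemma 3(ii) to the other $n-n'\sim n$ observations. Its proof is uniform in $\sigma\in[\sigma_1,\sigma_2]$. As $A$ and $G$ are constant, $\|S_n\|\le\|S\|/A$, and the ratio in Lemma 3(ii) is at most $l'$. □

### Proof of Theorem 6

Given $\kappa$, choose $y$ as in (17). For $t\ge1/11$, put $x=\{c_0(t)-1.1\}\{M(y)-1\}\ge0$. By (17), the inequality $c_0+\kappa c_1\le1.1L(\kappa)$ holds if $c_1\sqrt q\le1.1-x$. A sufficient condition is

$$D_t(y):=c_1(t)^2q(y)+2.2\{c_0(t)-1.1\}\{M(y)-1\}\le1.21. \tag{20}$$

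Indeed, (20) gives $x\le0.55$ and $c_1^2q\le1.21-2.2x\le(1.1-x)^2$.

We show that $D_t$ is convex in $y$. The power series $M$ is convex. The number $q(y)$ is the mean of a variable $N$ with density proportional to $v^{-1/2}e^{-yv/2}$ on $(0,1)$. Therefore

$$q'=-\tfrac12\operatorname{var}N,\qquad q''=\tfrac14\mathrm E(N-\mathrm EN)^3.$$

This density is decreasing, so $N$ is the product of a uniform variable on $(0,1)$ and an independent nonnegative variable. Let $v_1,v_2,v_3$ be the first three moments of the latter. Since $v_1v_3\ge v_2^2$,

$$4\mathrm E(N-\mathrm EN)^3=v_3-2v_1v_2+v_1^3\ge0.$$

Thus $q$ is convex and decreasing.

The series gives $M(1.5)=1.68832\ldots$ and $M(3)=2.97293\ldots$, which yield Table 1. Its first two rows and convexity prove (20) on $[0,3]$. For $t=1/11$ the second term of $D_t$ vanishes, so $D_t$ decreases and the last row covers $y\ge3$. Hence $L_G\le1.1L$.

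For the lower bound take $\kappa=0.4$. Proposition 1(ii) gives $L(0.4)<1.8212$. The function $c_0+0.4c_1$ is convex, since both terms are log-convex. To four decimals, its values at $t=0.14,\ 0.15,\ 0.16$ are $1.9714,\ 1.9708,\ 1.9727$. Convexity then gives $L_G(0.4)>1.968$, and $1.968/1.8212>1.08$. □

## References

Bercher, J.-F., Vignat, C. (2009). On minimum Fisher information distributions with restricted support and fixed variance. *Information Sciences*, *179*, 3832–3842.

Bickel, P. (1984). Robust regression based on infinitesimal neighbourhoods. *The Annals of Statistics*, *12*, 1349–1368.

Bickel, P., Lehmann, E. (1975). Descriptive statistics for nonparametric models II. Location. *The Annals of Statistics*, *3*, 1045–1069.

Chacón, J., Fernández Serrano, J. (2024). Mode-based estimation of the center of symmetry. arXiv:2406.08241.

Chernoff, H., Savage, I. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *The Annals of Mathematical Statistics*, *29*, 972–994.

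Fan, J., Huang, T. (2005). Profile likelihood inferences on semiparametric varying-coefficient partially linear models. *Bernoulli*, *11*, 1031–1057.

Hampel, F. (1974). The influence curve and its role in robust estimation. *Journal of the American Statistical Association*, *69*, 383–393.

Hodges, J., Lehmann, E. (1956). The efficiency of some nonparametric competitors of the $t$-test. *The Annals of Mathematical Statistics*, *27*, 324–335.

Huber, P. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, *35*, 73–101.

Huber, P. (1968). Robust confidence limits. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, *10*, 269–278.

Jaffe, A., Yang, C., García Trillos, N., Sen, B. (2026). Optimal tradeoffs between variance and sensitivity, via Hellinger–Kantorovich geometry. arXiv:2610.35858.

Kai, B., Li, R., Zou, H. (2011). New efficient estimation and variable selection methods for semiparametric varying-coefficient partially linear models. *The Annals of Statistics*, *39*, 305–332.

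Rieder, H. (1980). Estimates derived from robust tests. *The Annals of Statistics*, *8*, 106–115.

Rieder, H. (1994). *Robust asymptotic statistics*. New York: Springer.

Roy, S., Basu, S., Ghosh, A., Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

Schumaker, L. (1981). *Spline functions: basic theory*. New York: Wiley.

Shevlyakov, G., Vilchevski, N. (2002). *Robustness in data analysis: criteria and methods*. Utrecht: VSP.

van Parys, B., Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

Yamasaki, R., Tanaka, T. (2020). Kernel selection for modal linear regression: optimal kernel and IRLS algorithm. arXiv:2001.11168.

Yao, W., Lindsay, B., Li, R. (2012). Local modal regression. *Journal of Nonparametric Statistics*, *24*, 647–663.

Zhao, P., Xue, L. (2009). Variable selection for semiparametric varying coefficient partially linear models. *Statistics and Probability Letters*, *79*, 2148–2157.

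Zhao, W., Zhang, R., Liu, J., Lv, Y. (2014). Robust and efficient variable selection for semiparametric partially linear varying coefficient model based on modal regression. *Annals of the Institute of Statistical Mathematics*, *66*, 165–191.
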